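\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

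\title{\bf How Slow Can Learning from Noisy Data Be?\\ A Dimension-Dependent Threshold for Distributionally Robust Optimization under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy-data distributionally robust optimization (DRO) pulls a Wasserstein ball back through a known noise kernel. Hsieh and Gan proved that it is consistent, but gave no rate. This paper asks how far that guarantee can be improved. We consider bounded data $X$ in dimension $n\ge2$, known bounded additive noise, and concave nondecreasing Lipschitz utilities of $\ip{w}{X}$. With suitable polynomially shrinking radii, the worst-case error from $N$ samples is $o(1/\log N)$ for every such noise. Its product with $\log N$, raised to the power $(n+1)/2$, is summable along well-separated sample sizes. This power is exact, and no other method can lower it. For a capped utility on the simplex, we construct one bounded noise under which every decision rule has worst-case regret at least
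\[
\frac{1}{\log N\,(\log\log N)^{\gamma}}
\]
for each $\gamma>2/(n+1)$ and all large $N$. No bounded noise does this for $\gamma=2/(n+1)$. The dependence on the dimension requires both dependent noise coordinates and infinitely many decisions. The upper bound comes from the convex sets generated by the entropic value-at-risk of the noise. The lower bound comes from a noise that hides different decisions at different sample sizes.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Distributionally Robust Optimization, Noisy Data, Minimax Regret, Deconvolution, Entropic Value-at-Risk}

\section{Introduction}

Suppose that a decision $w\in\W$ earns the utility $U(\ip{w}{X})$, where $X\in\R^n$ has an unknown \emph{latent} distribution $\F$. The decision maker sees only $N$ independent copies of $X+E$. The noise $E$ has a known distribution, as it does for a calibrated instrument or a privacy mechanism.

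\citet{vanparys} and \citet{farokhi} approach this problem through distributionally robust optimization (DRO). \citet{hg} combine the inverse-image construction of the latter with the Wasserstein balls of \citet{mek}. Their \emph{noisy-data DRO} model guards against every latent distribution whose noisy version is close to the data. For bounded additive noise, they prove that its optimal values and decisions converge to those of the latent problem \citep[Theorem~3.3]{hg}. The proof uses L\'evy's continuity theorem and yields no rate. We ask what rate can be attached to a theorem of this generality, either for this model or for any competitor.

Rates for recovering $\F$ itself are studied in the deconvolution literature, usually under prescribed decay of the characteristic function $\varphi$ of the noise. See \citet{fan} for densities, \citet{dm} and \citet{rs} for Wasserstein loss, and \citet{scricciolo} for multivariate distribution functions under noise with independent coordinates. \citet{bg} allow $\varphi$ to have zeros of a structured kind. \citet{meister} obtains logarithmic rates for compactly supported densities on the line while using $\varphi$ only near the origin. To our knowledge, no earlier work identifies the slowest rate of decision making that one fixed, bounded, multivariate noise can impose.

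The question is tied to how fast $\varphi$ can decay. By the theorem of \citet{ingham}, for a nonincreasing sequence $\delta_j$, a bounded noise on the line can satisfy $|\varphi(t)|\le e^{-\delta_j|t|}$ on all large dyadic scales $|t|\approx2^j$ exactly when $\sum_j\delta_j<\infty$. In $\R^n$ the same restriction holds along every ray. The multiplier theorem of \citet[Theorem~1.4]{cohen} produces direction-dependent decay, but it assumes this summability for the worst direction at each scale, and it does not provide a nonnegative density.

The model of Hsieh and Gan leads to a different condition. The value of a decision $w$ depends only on frequencies along the ray through $w$. To defeat the decision maker, the noise need only hide one decision, and it may hide a different one at each sample size. We show that Ingham's condition is then replaced by $\sum_j\delta_j^{(n+1)/2}<\infty$.

\subsection{Contributions of the Paper}

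All results concern $n\ge2$, bounded latent data, known bounded additive noise, and concave nondecreasing Lipschitz utilities.

$(i)$ \emph{A guarantee for every bounded noise.} With calibrated radii (Definition~\ref{def:cal}), the worst-case error $\G_N$ of noisy-data DRO is $o(1/\log N)$. Moreover, $\sum_j(\G_{N_j}\log N_j)^{(n+1)/2}<\infty$ whenever $\log N_j\ge j^2\log N_{j-1}>0$ (Theorem~\ref{thm:upper}).

$(ii)$ \emph{A matching lower bound for every method.} Take the utility $\min\{s,0\}$ and decisions in the simplex. Along such sample sizes, and for any nonincreasing $\delta_j$ with $\sum_j\delta_j^{(n+1)/2}<\infty$, some bounded noise forces minimax regret at least $\delta_j/\log N_j$ for all large $j$ (Theorem~\ref{thm:lower}).

$(iii)$ \emph{The critical exponent.} For the same instance, some bounded noise forces regret at least $1/(\log N(\log\log N)^\gamma)$ at all large $N$ if and only if $\gamma>2/(n+1)$ (Corollary~\ref{cor:exponent}).

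If the noise has independent coordinates, or if $\W$ is finite, the power $(n+1)/2$ in $(i)$ can be replaced by $1$ (Proposition~\ref{prop:one}). Thus no product of one-dimensional examples can give our lower bound.

\textit{Paper Organization.} Section~\ref{sec:pre} sets up the model. Section~\ref{sec:upper} gives the guarantees, and Section~\ref{sec:lower} gives the lower bounds and the threshold. Section~\ref{sec:ex} illustrates the construction with two assets, and Section~\ref{sec:con} concludes. The proofs are in Appendix~\ref{app}.

\subsection{Notations}

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual norms, $\mathbf e_l$ for the coordinate vectors, $\one$ for the all-ones vector, and $\ii$ for the imaginary unit. The probability measures on $\X$ form the set $\mathcal M(\X)$. The order-$1$ Wasserstein metric for the $\ell_1$-norm is $d$. The Fourier transform of a measure $\mu$ is $\widehat\mu(t)=\int e^{\ii\ip{t}{x}}d\mu(x)$. The letter $C$ denotes a constant that depends at most on $n$ and may change from line to line. Throughout,
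\[
p:=\frac{n+1}{2}\ge\frac32 .
\]

\section{Preliminaries}\label{sec:pre}

This section recalls the model of \citet{hg} and defines the two quantities that we compare.

\subsection{DRO Problem with Noisy Data}

We fix the following normalization. The latent support is $\X=[-1,1]^n$. The feasible set $\W$ is a nonempty compact subset of $\{w:\|w\|_1\le1\}$. The utility $U$ is concave, nondecreasing and $1$-Lipschitz on $[-1,1]$. A \emph{bounded noise of level} $\sigma\in(0,1]$ is a random vector $E$, independent of $X$, with $\E[E]=0$ and $\|E\|_\infty\le\sigma$. Its characteristic function is $\varphi$.

For $X\sim\F$, let $\F^\star$ be the distribution of $X+E$, and let $\widehat\F^\star$ be the empirical distribution of $N$ independent draws from $\F^\star$. Put
\[
J_\F(w):=\E^\F[U(\ip{w}{X})],\qquad g^*(\F):=\max_{w\in\W}J_\F(w).
\]

\begin{problem}[Noisy-Data DRO]\label{prob}
Given a radius $\varepsilon_N>0$, solve
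\[
\widehat g_N:=\max_{w\in\W}\ \inf_{\Q\in\mathcal B_N}J_\Q(w),\qquad
\mathcal B_N:=\{\Q\in\mathcal M(\X):d(\Q^\star,\widehat\F^\star)\le\varepsilon_N\}.
\]
If $\mathcal B_N$ is empty, replace it by $\mathcal M(\X)$. We denote a measurable maximizer by $\widehat w_N$.
\end{problem}

\begin{remark}
Problem~\ref{prob} is the subject of the consistency theorem of \citet{hg}. We do not use the convex program in their Lemma~4.1, because its value can differ. For example, let $E=\pm\sigma\mathbf e_1$ with equal probabilities, and let the two observations be $\pm\sigma\mathbf e_1$. The point mass at the origin lies in the ambiguity set for every radius, so the robust value is finite. However, $\E\|x+E-x'\|_1\ge\sigma$ for all $x,x'$, so that program is unbounded for radii below $\sigma$.
\end{remark}

\begin{definition}[Calibrated Radii]\label{def:cal}
The radii are \emph{calibrated} if there are $\kappa>0$ and $N_0\ge2$ such that, for all $N\ge N_0$ and all $\F\in\mathcal M(\X)$,
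\[
2\varepsilon_N\le N^{-4\kappa}\qquad\text{and}\qquad
\mathbb P\{d(\F^\star,\widehat\F^\star)>\varepsilon_N\}\le N^{-\kappa}.
\]
\end{definition}

For distributions on $[-2,2]^n$, \citet[Theorem~1]{fg} give $\E\,d(\F^\star,\widehat\F^\star)\le CN^{-1/n}\log(1+N)$. By Markov's inequality, $\varepsilon_N=N^{-a}$ is therefore calibrated for every $a\in(0,1/n)$, with $\kappa$ and $N_0$ independent of the noise. We assume calibrated radii from now on.

\subsection{Performance Measures}

The error of noisy-data DRO accounts for both its reported value and its decision:
\[
\err_N(\F):=\E\max\big\{|g^*(\F)-\widehat g_N|,\ g^*(\F)-J_\F(\widehat w_N)\big\},
\qquad \G_N:=\sup_{\F\in\mathcal M(\X)}\err_N(\F).
\]
The benchmark is the \emph{minimax regret}
\[
\RR_N:=\inf_{\widetilde w}\ \sup_{\F\in\mathcal M(\X)}\E\big[g^*(\F)-J_\F(\widetilde w)\big].
\]
Here $\widetilde w$ ranges over all $\W$-valued rules, possibly randomized, that use the $N$ noisy samples and the distribution of the noise. Clearly $\RR_N\le\G_N$, and $\RR_N$ is nonincreasing in $N$.

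\section{Statistical Guarantees under Bounded Noise}\label{sec:upper}

This section bounds $\G_N$ for an arbitrary bounded noise. We assume nothing about the smoothness of the noise or the zeros of $\varphi$.

\subsection{Finite-Sample Guarantees}

For $w\in\R^n$ and $m>0$, define
\[
\ell_w(t):=-\log|\varphi(tw)|\in[0,\infty],\qquad
H_w(m):=\int_{\{t>0\,:\,\ell_w(t)\ge m\}}\frac{dt}{t^2}.
\]
Thus $H_w(m)$ measures the frequencies along $w$ that the noise damps by a factor of at least $e^{m}$. As usual for a pessimistic rule, only the uncertainty about the optimal decision matters.

\begin{lemma}[Error at the Optimal Decision]\label{lem:err}
Let $N\ge N_0$ and $\F\in\mathcal M(\X)$, and let $w^*$ maximize $J_\F$ over $\W$. Then
\[
\err_N(\F)\le H_{w^*}(\kappa\log N)+5N^{-\kappa}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

We control $H_w$ by the \emph{entropic value-at-risk} \citep{aj} of the projected noise at tail probability $e^{-m}$:
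\[
q_w(m):=\inf_{s>0}\frac{\log\E\,e^{s\ip{w}{E}}+m}{s}.
\]
Part $(ii)$ below says that a direction can be hard at level $m$ only if this risk measure is still growing near that level.

\begin{lemma}[Damping and Entropic Risk]\label{lem:evar}
Let $E$ be a bounded noise of level $\sigma$, and let $\|w\|_1\le1$.

$(i)$ We have $\int_0^\infty H_w(m)\,dm\le12\sigma$. In particular, $H_w(m)\le12\sigma/m$.

$(ii)$ For $0<m'\le m$,
\[
mH_w(m)\le12\big(q_w(m)-q_w(m')\big)+C\sigma\sqrt{m'/m}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Asymptotic Rates}

The function $w\mapsto q_w(m)$ is the support function of a convex set that grows with $m$ and stays inside $[-\sigma,\sigma]^n$. The next lemma limits how often such a set can expand. It is a standard cap estimate. The device of thickening by a ball goes back to \citet{dudley}, and the same exponent occurs in comparisons of Hausdorff and volume distances; see, e.g., \citet{ait}.

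\begin{lemma}[Nested Convex Sets]\label{lem:nested}
Let $\mathcal C_1\subseteq\mathcal C_2\subseteq\dots\subseteq[-1,1]^n$ be nonempty compact convex sets with support functions $h_j$. Put $\Delta_j:=\max_{\|v\|_2=1}(h_j(v)-h_{j-1}(v))$. Then $\sum_{j\ge2}\Delta_j^p\le C$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Rate of Noisy-Data DRO]\label{thm:upper}
In the setting of Section~\ref{sec:pre}, with calibrated radii, the following hold for every bounded noise of level $\sigma$.

$(i)$ For $N\ge N_0$, we have $\G_N\le12\sigma/(\kappa\log N)+5N^{-\kappa}$.

$(ii)$ If $N_1\ge2$ and $\log N_j\ge j^2\log N_{j-1}$ for all $j\ge2$, then
\[
\sum_{j}\big(\G_{N_j}\log N_j\big)^{(n+1)/2}<\infty .
\]

$(iii)$ We have $\G_N\log N\to0$ as $N\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The next result lists three situations in which the dimension drops out.

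\begin{proposition}[Cases with Exponent One]\label{prop:one}
Fix a bounded noise and calibrated radii. Let $N_1\ge2$ and $N_j\ge N_{j-1}^2$ for $j\ge2$. Then $\sum_j\err_{N_j}(\F)\log N_j<\infty$ for each fixed $\F$. If $\W$ is finite, or if $E$ has independent coordinates, then also $\sum_j\G_{N_j}\log N_j<\infty$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Lower Bounds and Threshold Analysis}\label{sec:lower}

This section shows that no method improves the exponent in Theorem~\ref{thm:upper}. We use one instance of the model, a fully invested allocation with a capped utility:
\begin{equation}\label{eq:instance}
\W=\Big\{w\in\R^n:w\ge0,\ \sum_{l}w_l=1\Big\},\qquad U(s)=\min\{s,0\}.
\end{equation}

\subsection{Hiding One Decision}

For $l=1,\dots,n-1$, put $u_l:=n^2\mathbf e_l-n\one$. For $y\in\R^{n-1}$, let $w(y)$ be the vector with $\ip{w(y)}{\one}=1$ and $\ip{w(y)}{u_l}=y_l$ for all $l$. Its first $n-1$ coordinates are $1/n+y_l/n^2$. Hence $w(y)\in\W$ whenever $\|y\|_\infty\le n/(n-1)$. Define a tube of frequencies around the ray through $w(y)$ by
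\[
\TT(y,T,m):=\big\{t\in\R^n:\ T\le\ip{t}{\one}\le5T,\ \ |\ip{t}{u_l-y_l\one}|\le18n^3m\ \text{ for all }l\big\}.
\]

\begin{lemma}[From a Damped Tube to Regret]\label{lem:tube}
There is $m_0$, depending only on $n$, with the following property. Let $m\ge m_0$ be an integer, let $18n^3m\le T\le e^{m/4}$, and let $y\in[0,1]^{n-1}$. Suppose that a bounded noise satisfies $|\varphi|\le2ne^{-m}$ on $\TT(y,T,m)$. Then, for the instance~\eqref{eq:instance},
\[
\RR_N\ge\frac1{1600n^2T}\qquad\text{for all }N\le e^{m/2}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{A Noise That Hides Decisions in Turn}

To obtain regret of order $\delta/m$, we must damp a tube with $T\approx m/\delta$. Adding a smooth independent perturbation of amplitude $\delta$ does this, as in Ingham's construction. The amplitudes of successive perturbations add up, however, so this approach needs $\sum_j\delta_j<\infty$.

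We instead place the noise near a curved surface. Away from the points where the surface is normal to $w$, curvature damps the frequencies along $w$. The perturbation is then needed only on patches of width $\sqrt\delta$ around those points. About $\delta^{-(n-1)/2}$ directions can be served in one \emph{round}, at a total amplitude of order $\delta$. Each of them therefore costs $\delta^{(n+1)/2}$. The rounds play a role similar to the modification by which \citet{cohen} evens out the integrals of a weight over lines.

One difficulty remains. The perturbations made for earlier scales roughen the surface. We overcome this by choosing the point on the surface through a random walk, and by making each round depend on the position of the walk when that round ends.

\begin{lemma}[A Noise with Many Damped Tubes]\label{lem:noise}
There are constants $K,C_1\ge1$, depending only on $n$, with the following property. Let $m_j$ be positive integers with $m_{j+1}\ge2m_j$. Let $\delta_j>0$ be nonincreasing, with $\sum_j\delta_j^p\le1$. Then there exist a random vector $E_0$ with $\|E_0\|_\infty\le C_1$, points $y_j\in[0,1]^{n-1}$, and numbers $T_j$ such that, for every $j\ge1$,
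\[
18n^3m_j\le T_j\le Km_j\min\{1/\delta_j,\ j/\delta_1\}
\]
and
\[
\big|\E\,e^{\ii\ip{t}{E_0}}\big|\le2ne^{-m_j}\qquad\text{for all }t\in\TT(y_j,T_j,m_j).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}[Lower Bound for Every Decision Rule]\label{thm:lower}
Consider the instance~\eqref{eq:instance}. Let $N_1\ge2$ and $N_j\ge N_{j-1}^2$ for $j\ge2$. Let $\delta_j>0$ be nonincreasing, with $\sum_j\delta_j^{(n+1)/2}<\infty$. For every $\sigma\in(0,1]$, there is a symmetric bounded noise of level $\sigma$ such that
\[
\RR_{N_j}\ge\frac{\delta_j}{\log N_j}\qquad\text{for all large }j.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{The Threshold}

Along well-separated sample sizes, the upper and lower bounds meet exactly.

\begin{corollary}[Exact Criterion]\label{cor:criterion}
Consider the instance~\eqref{eq:instance}. Let $N_1\ge2$ and $\log N_j\ge j^2\log N_{j-1}$ for $j\ge2$, and let $\delta_j>0$ be nonincreasing. Some bounded noise satisfies $\RR_{N_j}\ge\delta_j/\log N_j$ for all large $j$ if and only if
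\[
\sum_j\delta_j^{(n+1)/2}<\infty .
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper}$(ii)$ and~\ref{thm:lower} with $\RR_N\le\G_N$.
\end{proof}

Over all sample sizes, they determine the critical exponent, including the endpoint.

\begin{corollary}[Critical Exponent]\label{cor:exponent}
$(i)$ In the setting of Section~\ref{sec:pre}, with calibrated radii, every bounded noise satisfies
\[
\liminf_{N\to\infty}\ \G_N\,\log N\,(\log\log N)^{2/(n+1)}=0.
\]

$(ii)$ For the instance~\eqref{eq:instance} and every $\sigma\in(0,1]$, there is a symmetric bounded noise of level $\sigma$ such that
\[
\lim_{N\to\infty}\ \RR_N\,\log N\,(\log\log N)^{\gamma}=\infty\qquad\text{for every }\gamma>\frac2{n+1}.
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Optimal Values]
The lower bounds also apply to the value reported by noisy-data DRO. If $\F\in\mathcal B_N$, then $\widehat g_N\le J_\F(\widehat w_N)$. Since regret is at most $2$, it follows that $\sup_\F\E|g^*(\F)-\widehat g_N|\ge\RR_N-2N^{-\kappa}$ for $N\ge N_0$.
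\end{remark}

\section{An Illustrative Example}\label{sec:ex}

Take the instance~\eqref{eq:instance} with two assets, and let $N_j=2^{2^j}$ and $\delta_j=j^{-3/4}$. Here $p=3/2$, and $\sum_j\delta_j^{3/2}$ converges although $\sum_j\delta_j$ does not.

The surface in Lemma~\ref{lem:noise} is now an ellipse. The $j$th perturbation has amplitude of order $j^{-3/4}$ and is concentrated on arcs of length of order $j^{-3/8}$. The first $j$ perturbations thus fill about $j^{5/8}$ rounds. The $r$th round has amplitude of order $r^{-6/5}$, which is summable, so the noise is bounded.

For the resulting noise, Theorem~\ref{thm:lower} gives $\sum_{j\le M}\RR_{N_j}\log N_j\ge M^{1/4}$ for all large $M$. By Proposition~\ref{prop:one}, this sum stays bounded if the noise is replaced by the product of its two marginals. It also stays bounded if the investor is restricted to any fixed finite menu of portfolios.

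\section{Conclusion}\label{sec:con}

For concave nondecreasing Lipschitz utilities and calibrated radii, the consistency theorem of \citet{hg} can be strengthened to the rate $o(1/\log N)$ under every bounded additive noise. Beyond this rate, what can be promised for all such noises depends on the dimension, through the exponent $2/(n+1)$. Noisy-data DRO reaches that threshold, and no decision rule passes it.

These results have limits. The exact series criterion is proved only along well-separated sample sizes. Over all sample sizes, we determine the power of $\log\log N$ but not further factors of $\log\log\log N$. The lower bounds are asymptotic, and they use a utility with a kink and a purpose-built noise. Familiar noises or smooth utilities may allow much faster rates. Finally, our guarantees are statistical, and we do not address the cost of solving Problem~\ref{prob}.

\appendix

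\section{Technical Proofs}\label{app}

\subsection{Proofs in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
Write $m=\kappa\log N$ and $w=w^*$. We first show that every $\Q\in\mathcal M(\X)$ with $d(\Q^\star,\F^\star)\le e^{-4m}$ satisfies
\begin{equation}\label{eq:mod}
|J_\Q(w)-J_\F(w)|\le H_w(m)+3e^{-m}.
\end{equation}
Let $\mu$ be the difference of the distributions of $\ip{w}{X}$ under $\Q$ and $\F$. It is supported in $[-1,1]$. The maps $x\mapsto\ip{w}{x}$ and $x\mapsto e^{\ii t\ip{w}{x}}$ have Lipschitz constants at most $1$ and $|t|$. Therefore
\[
\Big|\int s\,d\mu(s)\Big|\le e^{-4m},\qquad |\widehat\mu(t)\varphi(tw)|\le e^{-4m}|t|.
\]
Fix $k\in[-1,1]$, and put $I(t):=\int(1-\cos t(s-k))\,d\mu(s)$ for $t>0$. We always have $|I(t)|\le2t^2$ and $|I(t)|\le|\widehat\mu(t)|\le2$. If $\ell_w(t)<m$, we also have $|I(t)|\le\min\{2,e^{-3m}t\}\le(2e^{-3m}t)^{1/2}$. Use the identity $|s|=\frac2\pi\int_0^\infty(1-\cos ts)t^{-2}dt$, and split the integral at $t=e^{-m}$. This gives
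\[
\Big|\int|s-k|\,d\mu(s)\Big|\le\frac2\pi\Big(2e^{-m}+2\sqrt2\,e^{-m}+2H_w(m)\Big).
\]
On $[-1,1]$ we can write $U(s)=a+bs-\frac12\int|s-k|\,d\nu(k)$. Here $b\in[0,1]$, and $\nu=-U''$ is a nonnegative measure on $(-1,1)$ of mass at most $1$. Inequality~\eqref{eq:mod} follows, since $1+(2+2\sqrt2)/\pi<3$.

Now suppose that $d(\F^\star,\widehat\F^\star)\le\varepsilon_N$. Then $\F\in\mathcal B_N$, and every $\Q\in\mathcal B_N$ has $d(\Q^\star,\F^\star)\le2\varepsilon_N\le e^{-4m}$. Hence
\[
g^*(\F)-H_w(m)-3e^{-m}\le\inf_{\Q\in\mathcal B_N}J_\Q(w)\le\widehat g_N\le J_\F(\widehat w_N)\le g^*(\F).
\]
The complementary event has probability at most $e^{-m}$, and on it both errors are at most $2$.
\end{proof}

The next proof uses two classical facts from complex analysis.

\emph{The strip inequality} \citep[Chapter~V, Lemma~4.2]{sw}. If $f$ is bounded and continuous on $0\le\im z\le s$ and holomorphic inside, then
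\[
\log|f(\ii s/2)|\le\int_\R\frac{\log|f(t)|+\log|f(t+\ii s)|}{2s\cosh(\pi t/s)}\,dt .
\]

\emph{The minimum modulus theorem} \citep[Chapter~I, Theorem~11]{levin}. Let $f$ be holomorphic on $|z|\le2eR$ with $f(0)=1$, and let $0<\eta\le3e/2$. Then
\[
\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z'|=2eR}|f(z')|
\]
for all $|z|\le R$ outside a family of discs whose radii sum to at most $4\eta R$.

\begin{proof}[Proof of Lemma~\ref{lem:evar}]
Put $W:=\ip{w}{E}$, so that $\E W=0$ and $|W|\le\sigma$. Define
\[
\Lambda(s):=\log\E\,e^{sW},\qquad D(s):=s\Lambda'(s)-\Lambda(s).
\]
The function $D$ is continuous and nondecreasing on $[0,\infty)$, with $D(0)=0$. Moreover, $(\Lambda(s)/s)'=D(s)/s^2$, and $\Lambda(s)/s\to0$ as $s\downarrow0$. Thus
\[
\frac{\Lambda(s)+m}{s}=\int_0^s\frac{D(r)}{r^2}\,dr+\int_s^\infty\frac m{r^2}\,dr .
\]
Taking the infimum over $s$, and separately using $\Lambda(s)\le\sigma s$, we obtain
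\begin{equation}\label{eq:q}
q_w(m)=\int_0^\infty\frac{\min\{D(s),m\}}{s^2}\,ds,\qquad\int_0^\infty\frac{D(s)}{s^2}\,ds\le\sigma .
\end{equation}

Apply the strip inequality to $f(z):=\E\,e^{-\ii zW}$. We have $|f(t+\ii v)|\le f(\ii v)=e^{\Lambda(v)}$, and the kernel has total mass $1/2$. By convexity of $\Lambda$,
\[
\int_\R\frac{\ell_w(t)}{2s\cosh(\pi t/s)}\,dt\le\frac{\Lambda(s)}2-\Lambda(s/2)\le\frac{D(s)}2 .
\]
The function $\ell_w$ is even and nonnegative, and $\cosh\pi<12$. Therefore
\begin{equation}\label{eq:avg}
\int_0^s\ell_w(t)\,dt\le6sD(s)\qquad\text{for all }s>0.
\end{equation}

To prove $(i)$, use $t^{-2}=2\int_t^\infty s^{-3}ds$ and Tonelli's theorem:
\[
\int_0^\infty H_w(m)\,dm=\int_0^\infty\frac{\ell_w(t)}{t^2}\,dt\le12\int_0^\infty\frac{D(s)}{s^2}\,ds\le12\sigma .
\]
The pointwise bound follows because $H_w$ is nonincreasing.

To prove $(ii)$, let $A:=\{t>0:\ell_w(t)\ge m\}$, $x:=2\sqrt{m/m'}\ge2$, and $a:=m/(6\sigma x)$. By~\eqref{eq:avg}, the length of $A\cap(0,s]$ is at most $6s\min\{D(s),m\}/m$. The same use of Tonelli's theorem, followed by~\eqref{eq:q}, gives
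\[
m\int_{A\cap(a,\infty)}\frac{dt}{t^2}\le12\int_a^\infty\frac{\min\{D(s),m\}}{s^2}\,ds
\le12\Big(q_w(m)-q_w(m')+\frac{m'}a\Big).
\]
Here $m'/a=12\sigma\sqrt{m'/m}$.

It remains to treat $A\cap(0,a]$. For $i\ge0$, put $R_i:=2^{-i}a$ and $x_i:=2^ix=m/(6\sigma R_i)$. Apply the minimum modulus theorem to $f$ with $R=R_i$ and $\eta=\eta_i:=\frac{3e}2e^{2-x_i}$. Since $|f(z)|\le e^{\sigma|z|}$, we get $\ell_w(t)\le2e\sigma R_ix_i<m$ on $[0,R_i]$ outside a set of length at most $8\eta_iR_i$. Consequently,
\[
m\int_{A\cap(R_i/2,R_i]}\frac{dt}{t^2}\le\frac{32\eta_im}{R_i}\le C\sigma x_ie^{-x_i}\le\frac{C\sigma}{x_i}.
\]
The sum over $i\ge0$ is at most $C\sigma/x$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
Let $B$ be the centered Euclidean ball of radius $R=2\sqrt n$, and note that $\Delta_j\le R$. Choose a unit vector $v$ and a point $x\in\mathcal C_j$ with $\ip{v}{x}=h_{j-1}(v)+\Delta_j$. The cap $\{x+b:b\in B,\ \ip{v}{b}>R-\Delta_j\}$ lies in $\mathcal C_j+B$ and is disjoint from $\mathcal C_{j-1}+B$. It contains an open cone of height $\Delta_j$ and base radius $(R\Delta_j)^{1/2}$. Hence
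\[
\Delta_j^p\le C\big(\operatorname{vol}(\mathcal C_j+B)-\operatorname{vol}(\mathcal C_{j-1}+B)\big).
\]
The right-hand side telescopes, and the volumes are bounded in terms of $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part $(i)$ follows from Lemmas~\ref{lem:err} and~\ref{lem:evar}$(i)$.

To prove $(ii)$, write $q_w(m)=\inf_{r>0}\{r\log\E\,e^{\ip{w}{E}/r}+rm\}$. The expression in braces is the perspective of a convex function, so it is jointly convex and positively homogeneous in $(w,r)$. Thus $w\mapsto q_w(m)$ is sublinear. It is also nondecreasing in $m$, and $0\le q_w(m)\le\sigma\|w\|_1$. It is therefore the support function of a compact convex subset of $[-\sigma,\sigma]^n$ that grows with $m$.

Let $\mathcal C_j$ be this set at $m_j:=\kappa\log N_j$, and define $\Delta_j$ as in Lemma~\ref{lem:nested}. We have $\sqrt{m_{j-1}/m_j}\le1/j$, and $\|w\|_2\le1$ on $\W$. For large $j$, Lemmas~\ref{lem:err} and~\ref{lem:evar}$(ii)$ give
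\[
m_j\G_{N_j}\le12\Delta_j+C/j+5m_je^{-m_j}.
\]
The $p$th power of each term on the right is summable, by Lemma~\ref{lem:nested} and $p>1$.

If $(iii)$ failed, then $\G_N\log N$ would be bounded away from zero on an infinite set of sample sizes. That set contains a sequence as in $(ii)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Suppose that $m_j\ge2m_{j-1}>0$. The intervals $(m_j/2,m_j]$ are disjoint, so Lemma~\ref{lem:evar}$(i)$ gives
\begin{equation}\label{eq:single}
\sum_jm_jH_w(m_j)\le2\int_0^\infty H_w(m)\,dm\le24\sigma\qquad\text{whenever }\|w\|_1\le1.
\end{equation}
Take $m_j=\kappa\log N_j$ and use Lemma~\ref{lem:err}. For fixed $\F$, apply~\eqref{eq:single} to one maximizer of $J_\F$. For finite $\W$, sum~\eqref{eq:single} over $w\in\W$.

If $E$ has independent coordinates, then $\ell_w(t)=\sum_l\ell_{\mathbf e_l}(|w_l|t)$. Hence
\[
H_w(m)\le\sum_l|w_l|H_{\mathbf e_l}(m/n)\le\sum_lH_{\mathbf e_l}(m/n)\qquad\text{for all }w\in\W.
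\]
Now apply~\eqref{eq:single} to each $\mathbf e_l$, with $m_j/n$ in place of $m_j$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:lower}}\label{app:lower}

For an integer $m\ge1$, let $\mathbb B_m$ be the distribution on $[-1,1]$ with density proportional to $(1-s^2)^m$. Let $\psi_m$ be its characteristic function, which is entire. Below, the index $l$ runs over $1,\dots,n-1$.

\begin{lemma}[Properties of $\mathbb B_m$]\label{lem:beta}
Let $\zeta\sim\mathbb B_m$.

$(i)$ For real $v$, we have $\E\,e^{v\zeta}\le e^{v^2/(4m)}$. For complex $z$, we have $|\psi_m(z)|\le e^{|z|}$ and $|\psi_m(z)-1|\le e^{|z|^2/(4m)}-1$.

$(ii)$ Let $\Phi$ be continuous on the closed unit disc and holomorphic inside. Suppose that $|\Phi(s)|\le Me^{-\lambda|\im s|}$ on the upper or on the lower unit semicircle, where $\lambda>0$. Then $|\E\,\Phi(\zeta)|\le M(3m/\lambda)^m$.

$(iii)$ For real $r\ne0$, we have $|\psi_m(r)|\le(3m/|r|)^m$. Consequently,
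\[
\int_{|r|\ge9m}|\psi_m(r)|^2dr\le18e^{-2m},\qquad\int_\R|\psi_m(r)|^2dr\le36m .
\]
\end{lemma}

\begin{proof}
The odd moments of $\zeta$ vanish, and
\[
\E\,\zeta^{2k}=\prod_{i=1}^k\frac{2i-1}{2m+2i+1}\le\frac{(2k-1)!!}{(2m)^k}.
\]
Part $(i)$ follows from the power series and from $|\zeta|\le1$.

For $(ii)$, the normalizing constant of the density is at most $(m+1)/2$, because $1-s^2\ge1-|s|$ on $[-1,1]$. Move the integral to the semicircle, where $|1-s^2|=2|\im s|$. Since $\pi(m+1)/2\le4^m$,
\[
|\E\,\Phi(\zeta)|\le4^mM\sup_{v\ge0}(2v)^me^{-\lambda v}=M\Big(\frac{8m}{e\lambda}\Big)^m\le M\Big(\frac{3m}\lambda\Big)^m.
\]

For $(iii)$, take $\Phi(s)=e^{\ii rs}$. Then integrate, using $|\psi_m|\le1$ on $[-9m,9m]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
We use Le Cam's two-point method; see \citet[Chapter~2]{tsy}.

\emph{Step 1: Two latent distributions.} Let $f(x):=(1-\cos x)/(\pi x^2)$. This is a probability density, with $f\le1/(2\pi)$ and $\widehat f(r)=(1-|r|)_+$. Put $\chi(x):=(1-4x^2)_+^m$. Let $Y\in[-\frac12,\frac12]$ have density
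\[
h(x):=z^{-1}\chi(x)\,Tf(Tx)\,(1+\sin3Tx),\qquad z:=\int\chi(x/T)f(x)\,dx .
\]
Since $T\ge m$, we have $1-4x^2/m\le\chi(x/T)\le1$. By dominated convergence, as $m\to\infty$ and uniformly in $T$, we get $z\to1$ and
\[
\E\operatorname{sign}Y\to2\int_0^\infty f(x)\sin3x\,dx=\frac1\pi\int_{-1}^1\frac{1-|r|}{3+r}\,dr\ge\frac1{3\pi}.
\]
The equality follows from Fourier inversion and Abel summation, and the inequality is Jensen's. For $m_0$ large enough, we thus have
\begin{equation}\label{eq:Y}
z\ge\tfrac12,\qquad h\le T,\qquad\E\operatorname{sign}Y\ge\tfrac1{10}.
\end{equation}

Put $v_l:=u_l-y_l\one$ and $\varrho:=1/(2n^3)$. Let $S$ be a uniform random sign, let $L$ be uniform on $\{1,\dots,n-1\}$, and let $\zeta_l\sim\mathbb B_m$. Take these variables and $Y$ to be independent. Let $\F_\pm$ be the distribution of
\[
X_\pm:=S\Big(\pm Y\one+\varrho v_L+\varrho\sum_l\zeta_lv_l\Big).
\]
Since $\|v_l\|_\infty\le n^2$, we have $\|X_\pm\|_\infty\le\frac12+\varrho n^3=1$. Thus $\F_\pm\in\mathcal M(\X)$.

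\emph{Step 2: No decision is good for both.} For $w\in\W$, put $V:=\varrho\ip{w}{v_L+\sum_l\zeta_lv_l}$. Averaging over $S$ gives $J_{\F_\pm}(w)=-\frac12\E|V\pm Y|$. By the triangle inequality,
\[
J_{\F_+}(w)+J_{\F_-}(w)\le-\E|Y|.
\]
Let $\theta:=n/(10T)$, so that $\varrho\theta=1/(20n^2T)$ and $\theta\le1/(n-1)$. The decisions $w_\pm:=w(y\mp\theta\one)$ are then feasible. They satisfy
\[
J_{\F_\pm}(w_\pm)=-\tfrac12\E|Y+V_0|,\qquad V_0:=-\varrho\theta\Big(1+\sum_l\zeta_l\Big).
\]
By~\eqref{eq:Y}, the function $v\mapsto\E|Y+v|$ has slope at least $1/10$ at zero and second derivative at most $2T$. Since $\E V_0=-\varrho\theta$ and $|V_0|\le n\varrho\theta$,
\[
\E|Y+V_0|\le\E|Y|-\frac{\varrho\theta}{10}+T(n\varrho\theta)^2=\E|Y|-\frac1{400n^2T}.
\]
Therefore every $w\in\W$ satisfies
\begin{equation}\label{eq:sep}
\big(g^*(\F_+)-J_{\F_+}(w)\big)+\big(g^*(\F_-)-J_{\F_-}(w)\big)\ge\frac1{400n^2T}.
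\end{equation}

\emph{Step 3: The noisy distributions are close.} Let $G$ be the Fourier transform of
\[
h(x)-h(-x)=2z^{-1}\chi(x)\cdot Tf(Tx)\sin3Tx .
\]
By Plancherel's theorem and $h\le T$, we have $\|G\|_{L^2}\le C\sqrt T$. The transform of $Tf(Tx)\sin3Tx$ is supported in $2T\le|r|\le4T$ and has $L^1$-norm $T$. Also, $|\widehat\chi(r)|\le|\psi_m(r/2)|$. Since $T\ge18m$, Young's inequality and Lemma~\ref{lem:beta}$(iii)$ give
\begin{equation}\label{eq:G}
\|G\|_{L^2(\{|\tau|\notin[T,5T]\})}\le CT\,\|\widehat\chi\|_{L^2(\{|r|\ge T\})}\le CTe^{-m}.
\end{equation}

Use the coordinates $\tau=\ip{t}{\one}$ and $\eta_l=\ip{t}{v_l}$. Their Jacobian is nonzero and depends only on $n$. The Fourier transform of $\F_+^\star-\F_-^\star$ has modulus at most
\[
|\varphi(t)|\,|G(\tau)|\prod_l|\psi_m(\varrho\eta_l)|.
\]
On $\pm\TT(y,T,m)$, the first factor is at most $2ne^{-m}$. Elsewhere, either $|\tau|\notin[T,5T]$, or $|\varrho\eta_l|>9m$ for some $l$. By~\eqref{eq:G} and Lemma~\ref{lem:beta}$(iii)$, the $L^2$-norm over each of these regions is at most $CTm^{(n-1)/2}e^{-m}$.

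The measure $\F_+^\star-\F_-^\star$ is supported in $[-2,2]^n$. By Plancherel's theorem and the Cauchy--Schwarz inequality, its total variation is also at most $CTm^{(n-1)/2}e^{-m}$. Since $T\le e^{m/4}$, this is at most $\frac12e^{-m/2}$ when $m_0$ is large enough.

\emph{Step 4: Conclusion.} For $N\le e^{m/2}$, the two distributions of the sample are within total variation distance $1/2$. Their minimum thus has mass at least $1/2$. Integrate~\eqref{eq:sep} against this minimum, with $w$ chosen by any rule. The two expected regrets sum to at least $1/(800n^2T)$, so one of them is at least $1/(1600n^2T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $c_0\in(0,1]$ be a small constant depending only on $n$, to be fixed in Step~5. Put $K:=3^{n+1}/c_0$. We require from the start that $K\ge72n^3$.

\emph{Step 1: Patch widths.} Put $\bar\delta_j:=j^{-1}\sum_{i\le j}\delta_i$. This sequence is nonincreasing, while $j\bar\delta_j$ is nondecreasing. It satisfies $\max\{\delta_j,\delta_1/j\}\le\bar\delta_j\le1$. Hardy's inequality gives
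\[
\sum_j\bar\delta_j^{\,p}\le\Big(\frac p{p-1}\Big)^p\sum_j\delta_j^p\le3^p .
\]
Let $k_j\in\{1,2,4,\dots\}$ be the largest power of two with $k_j^2\bar\delta_j\le1$. Then $k_j^2\bar\delta_j>1/4$, and so
\begin{equation}\label{eq:k}
k_j\le k_i\le2k_j\sqrt{i/j}\quad\text{for }i\ge j,\qquad\sum_jk_j^{-(n+1)}\le12^p .
\end{equation}
The numbers $T_j:=Kk_j^2m_j$ satisfy the required bounds.

\emph{Step 2: Rounds.} For a power of two $k$, let $A_k:=\{a\in\mathbb Z^{n-1}:0\le a_l\le k/4\text{ for all }l\}$. It has at least $(k/4)^{n-1}$ elements. By~\eqref{eq:k}, the set $\{j:k_j=k\}$ is a finite interval, possibly empty. Cut it into consecutive \emph{rounds} of length $|A_k|$, allowing the last one to be shorter. Let $r(j)$ be the last index in the round of $j$.

Within each round, give the indices distinct labels $a(j)\in A_{k_j}$. Put
\[
\alpha_{j,l}:=\pi a_l(j)/k_j\in[0,\pi/4],\qquad y_{j,l}:=\tan\alpha_{j,l}\in[0,1].
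\]
Define the entire functions
\[
P_k(x):=\frac{\sin kx}{k\sin x}=\frac1k\sum_{r=0}^{k-1}e^{\ii(2r-k+1)x},\qquad
b_j(\theta):=\prod_lP_{k_j}(\theta_l-\alpha_{j,l})^2 .
\]
For complex $x$, orthogonality of the $k$th roots of unity gives
\[
\sum_{a=0}^{k-1}|P_k(x-\pi a/k)|^2=\frac1k\sum_{r=0}^{k-1}e^{-2(2r-k+1)\im x}\le e^{2k|\im x|}.
\]
Hence every round $\mathcal I$ with parameter $k$ satisfies
\begin{equation}\label{eq:round}
\sum_{i\in\mathcal I}|b_i(\theta)|\le\exp(2k\|\im\theta\|_1)\qquad\text{for all }\theta\in\mathbb C^{n-1}.
\end{equation}
We also note that, for real $x$,
\begin{equation}\label{eq:peak}
P_k(x)^2\ge(2/\pi)^2>1/3\qquad\text{if }\operatorname{dist}(x,\pi\mathbb Z)\le\pi/(2k).
\end{equation}

\emph{Step 3: The noise.} Let $\xi_j$ and $\zeta_{j,l}$ have distribution $\mathbb B_{m_j}$, all independently. Write $\zeta_j=(\zeta_{j,l})_l$, and define
\[
\Theta^{(r)}:=\sum_{i\le r}\frac{\zeta_i}{4k_i},\qquad\Theta:=\lim_{r\to\infty}\Theta^{(r)},\qquad
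Z:=c_0\sum_{j\ge1}k_j^{-2}\,b_j\big(\Theta^{(r(j))}\big)\,\xi_j .
\]
The series for $\Theta$ converges absolutely with probability one, since $\E|\zeta_{i,l}|\le(2m_i)^{-1/2}$.

Within one round, all the functions $b_j$ are evaluated at the same real point. By~\eqref{eq:round}, the terms of $Z$ from a round with parameter $k$ have absolute sum at most $k^{-2}$. Count the full rounds and the shorter last rounds separately. With~\eqref{eq:k}, this gives
\[
|Z|\le4^{n-1}\sum_jk_j^{-(n+1)}+\sum_{k\in\{1,2,4,\dots\}}k^{-2}\le C .
\]
The vector
\[
E_0:=\Big(Z+\sum_l\cos\Theta_l\Big)\one+\sum_l(\sin\Theta_l)\,u_l
\]
therefore satisfies $\|E_0\|_\infty\le C_1$, with $C_1$ depending only on $n$.

\emph{Step 4: The characteristic function on a tube.} Fix $j$ and $t\in\TT(y_j,T_j,m_j)$. Write
\[
k=k_j,\qquad m=m_j,\qquad\tau=\ip{t}{\one},\qquad\omega:=\frac{c_0\tau}{k^2m}\in[3^{n+1},\,5\cdot3^{n+1}].
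\]
Put $\beta_l:=\arctan(\ip{t}{u_l}/\tau)$ and $\rho_l:=\tau/\cos\beta_l\ge\tau$. Since $\arctan$ is $1$-Lipschitz,
\begin{equation}\label{eq:angle}
|\beta_l-\alpha_{j,l}|\le\frac{18n^3m}{T_j}\le\frac1{4k}.
\end{equation}
We have $\ip{t}{E_0}=\tau Z+\sum_l\rho_l\cos(\Theta_l-\beta_l)$. Integrating out all the $\xi_i$ gives $\E\,e^{\ii\ip{t}{E_0}}=\E\,\Phi$, where
\[
\Phi:=\exp\Big(\ii\sum_l\rho_l\cos(\Theta_l-\beta_l)\Big)\prod_{i\ge1}\psi_{m_i}(z_i),\qquad
z_i:=c_0\tau k_i^{-2}\,b_i\big(\Theta^{(r(i))}\big).
\]
Note that $|\Phi|\le1$.

We have $k_i\ge k$ for $i>j$, and $\sum_{i>j}1/m_i\le1/m$. By Lemma~\ref{lem:beta}$(i)$, each coordinate of $4k(\Theta-\Theta^{(r(j))})$ has moment generating function at most $e^{v^2/(4m)}$. By Chernoff's bound, the event
\begin{equation}\label{eq:good}
\|\Theta-\Theta^{(r(j))}\|_\infty\le\frac1{4k}
\end{equation}
fails with probability at most $2(n-1)e^{-m}$.

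Now condition on $(\zeta_i)_{i\ne j}$. This determines whether~\eqref{eq:good} holds, and it determines $\bar\Theta:=\Theta-\zeta_j/(4k)$. It suffices to show that, under~\eqref{eq:good}, the average of $\Phi$ over $\zeta_j$ has modulus at most $e^{-m}$.

\emph{Step 5: The two cases.} Suppose first that $\operatorname{dist}(\bar\Theta_l-\beta_l,\pi\mathbb Z)\le1/(2k)$ for every $l$. By~\eqref{eq:angle}, \eqref{eq:good} and $|\zeta_{j,l}|\le1$, each number $\Theta^{(r(j))}_l-\alpha_{j,l}$ is within $5/(4k)<\pi/(2k)$ of $\pi\mathbb Z$. Then~\eqref{eq:peak} gives $z_j\ge3^{-(n-1)}\omega m\ge9m$. By Lemma~\ref{lem:beta}$(iii)$, we have $|\Phi|\le|\psi_m(z_j)|\le3^{-m}$ for every value of $\zeta_j$.

Suppose instead that $\operatorname{dist}(\bar\Theta_l-\beta_l,\pi\mathbb Z)>1/(2k)$ for some $l$. Condition also on the other coordinates of $\zeta_j$, and regard $\Phi$ as a function of $s=\zeta_{j,l}$. We extend it to complex $s$ with $|s|\le1$. The factors $\psi_{m_i}(z_i)$ fall into three groups.

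\begin{itemize}
\item \emph{Earlier rounds.} These factors do not depend on $s$, and they have modulus at most $1$.

\item \emph{The round of $j$.} By~\eqref{eq:round}, the sum of $|z_i|$ over this round is at most $\omega me^{1/2}\le2\omega m$. By Lemma~\ref{lem:beta}$(i)$, the product of these factors has modulus at most $e^{2\omega m}$.

\item \emph{Later rounds.} By~\eqref{eq:round} and~\eqref{eq:k}, we have $|z_i|\le\omega me^{k_i/(2k)}\le\omega me^{\sqrt{1+i-j}}$. Since $m_i\ge2^{i-j}m$,
\[
\sum_{i>r(j)}\ \sup_{|s|\le1}\frac{|z_i|^2}{4m_i}\le C_2\omega^2m,\qquad C_2:=\sum_{r\ge1}2^{-r-2}e^{2\sqrt{1+r}}<\infty .
\]
By Lemma~\ref{lem:beta}$(i)$, the product of these factors converges uniformly on $|s|\le1$ and has modulus at most $e^{C_2\omega^2m}$.
\end{itemize}

Thus $\Phi$ is continuous on the closed unit disc and holomorphic inside. In its exponential factor, only the $l$th term depends on $s$. That factor has modulus
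\[
\exp(\rho_l\sin x\,\sinh v),\qquad x:=\bar\Theta_l-\beta_l+\frac{\re s}{4k},\quad v:=\frac{\im s}{4k}.
\]
Throughout the disc, $x$ stays at distance at least $1/(4k)$ from $\pi\mathbb Z$. So $\sin x$ has constant sign, and $|\sin x|\ge1/(2\pi k)$. On the semicircle where $v\sin x\le0$, it follows that
\[
|\Phi(s)|\le e^{(2\omega+C_2\omega^2)m}e^{-\lambda|\im s|},\qquad\lambda:=\frac{\tau}{8\pi k^2}=\frac{\omega m}{8\pi c_0}.
\]
By Lemma~\ref{lem:beta}$(ii)$, the average of $\Phi$ over $s$ has modulus at most
\[
\big(24\pi c_0\,\omega^{-1}e^{2\omega+C_2\omega^2}\big)^m .
\]
The range of $\omega$ depends only on $n$, and not on $c_0$. We can therefore fix $c_0$ so small that this bound is at most $e^{-m}$.

Adding the probability that~\eqref{eq:good} fails, we obtain $|\E\,\Phi|\le(2n-1)e^{-m}$, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m_j$ be the least power of two with $m_j\ge2\log N_j$. Then $m_{j+1}\ge2m_j$, $N_j\le e^{m_j/2}$ and $m_j\le4\log N_j$. Put
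\[
\lambda:=\frac\sigma{2C_1},\qquad A:=\frac{6400n^2K}\lambda,\qquad\delta_j':=\min\{A\delta_j,\eta\}.
\]
By dominated convergence, we can choose $\eta>0$ so small that $\sum_j(\delta'_j)^p\le1$. The sequence $\delta'_j$ is nonincreasing, and it equals $A\delta_j$ for large $j$.

Apply Lemma~\ref{lem:noise} to $m_j$ and $\delta'_j$. Let $E:=\lambda(E_0-E_0')$, where $E_0'$ is an independent copy of $E_0$. This is a symmetric bounded noise of level $\sigma$, with $\varphi(t)=|\E\,e^{\ii\ip{\lambda t}{E_0}}|^2$. Since $\lambda\le1$, multiplication by $\lambda$ maps $\TT(y_j,T_j/\lambda,m_j)$ into $\TT(y_j,T_j,m_j)$. Hence $|\varphi|\le2ne^{-m_j}$ on the former tube.

Because $m_j\ge2^j$, for all large $j$ we have $m_j\ge m_0$ and
\[
18n^3m_j\le\frac{T_j}\lambda\le\frac{Kjm_j}{\lambda\delta_1'}\le e^{m_j/4}.
\]
Lemma~\ref{lem:tube} now gives, for all large $j$,
\[
\RR_{N_j}\ge\frac\lambda{1600n^2T_j}\ge\frac{\lambda A\delta_j}{1600n^2Km_j}\ge\frac{\delta_j}{\log N_j}.\qedhere
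\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
To prove $(i)$, take $N_j:=2^{(j!)^2}$. Then $\log N_j=j^2\log N_{j-1}$ and $\log\log N_j\le2j\log j$ for $j\ge2$. Suppose that the lower limit is positive. Then $(\G_{N_j}\log N_j)^p\ge c/(j\log j)$ for some $c>0$ and all large $j$. This series diverges, contradicting Theorem~\ref{thm:upper}$(ii)$.

To prove $(ii)$, apply Theorem~\ref{thm:lower} with $N_j:=2^{2^j}$ and $\delta_j:=(j\log^2(j+1))^{-1/p}$. For large $j$ and $N_{j-1}<N\le N_j$, monotonicity gives
\[
\RR_N\log N\ge\tfrac12\RR_{N_j}\log N_j\ge\delta_j/2 .
\]
For such $N$ we also have $\log\log N\ge j/2$. The claim follows because $j^\gamma\delta_j\to\infty$ for every $\gamma>1/p=2/(n+1)$.
\end{proof}

\end{document}
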